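# A CRITICAL BATCH SIZE FOR MULTIPLE ORTHOGONAL LEAST SQUARES WITHOUT A STOPPING RULE

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiple orthogonal least squares (MOLS) selects $M$ columns of an $m\times n$ matrix per iteration. It halts when the residual falls below a tolerance or when $m$ columns have been selected. Existing stability guarantees concern an early iterate. We ask whether stability survives when the noise level is unknown and the tolerance is set to zero. For Gaussian matrices, once the support has been selected, the answer undergoes a sharp transition in $M$. With $J=m/M$ and $\Lambda=2\ln(n/m)$, the final iterate is stable if $\binom{J+\Lambda}{J}\ge m^{1+\delta}$. If $\binom{J+\Lambda}{J}\le m^{1-\delta}$, it amplifies the noise energy by $m^{1+o(1)}/\binom{J+\Lambda}{J}$. We also find the exact asymptotic error on the stable side, and show that pruning does not remove the instability. For $n=m^2$ the critical batch size is about $2.81\,m/\ln m$. The same results hold for generalized orthogonal matching pursuit.

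**Key words** Sparse signal recovery; multiple orthogonal least squares (MOLS); unknown noise level; interpolation; phase transition

**2010 MR Subject Classification** 94A12; 60B20; 62J05

## 1 Introduction

Orthogonal least squares [1] and orthogonal matching pursuit (OMP) [2] estimate a $K$-sparse signal $x\in\mathbb R^n$ from

$$y=Ax+w,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

by selecting one column of $A$ at a time. Their batch versions, MOLS [3] and generalized OMP (gOMP) [4], are shown in Table 1. They are usually analyzed through the restricted isometry property (RIP).

**Definition 1.1** ([5]) The isometry constant $\delta_K$ is the least $\delta$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for every $K$-sparse $z$.

**Table 1** MOLS and gOMP

| Step | Operation |
|---|---|
| Input | $A$, $y$, sparsity bound $K$, batch size $M$, tolerance $\epsilon$ |
| Start | $k=0$, $T^0=\emptyset$, $x^0=0$, $r^0=y$ |
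| Loop | Repeat the next two steps while $k<m/M$ and $\Vert r^k\Vert>\epsilon$ |
| Select | $S^{k+1}$ consists of the $M$ indices $i\notin T^k$ with the smallest $\Vert P^\perp_{T^k\cup\{i\}}y\Vert$ (MOLS) or the largest $\vert\langle A_i,r^k\rangle\vert$ (gOMP) |
| Fit | Set $T^{k+1}=T^k\cup S^{k+1}$, let $x^{k+1}$ be the least squares fit on $T^{k+1}$, set $r^{k+1}=y-Ax^{k+1}$, and increase $k$ |
| Output | The least squares fit $\hat x$ on the $K$ largest entries of $x^k$ in modulus |

Wang and Li [3] proved noiseless recovery by MOLS under $\delta_{MK}<1/(\sqrt{K/M}+2)$. Following Zhang's analysis of OMP [6], Wang et al. [7] obtained

$$\|\hat x-x\|\le C\|w\|\tag{1.2}$$

for gOMP under an absolute bound on the isometry constant. Li and Zhang [8] stated (1.2) for MOLS under $\delta_{7K}\le0.094$.

In both [7] and [8], the argument computes $\hat x$ from a prescribed early iterate. The loop specified in those papers need not halt there. If $\epsilon$ is too small, it continues until $k=m/M$ and fits the noise exactly. The RIP gives no information about this part of the run, because for a Gaussian matrix it covers only $O(m/\ln(n/m))$ columns.

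In this paper we ask for which $M$ the bound (1.2) survives when $\epsilon=0$. Two effects compete: the residual shrinks, while the selected submatrix becomes square and ill conditioned. Put

$$J=\frac mM,\qquad \Lambda=2\ln\frac nm,\qquad \nu=\frac{J}{J+\Lambda},\qquad H=\ln\binom{J+\Lambda}{J}=\sum_{j=1}^J\ln\Big(1+\frac\Lambda j\Big).\tag{1.3}$$

Suppose that the support has been found. We show that the remaining iterations, apart from the last, add to the squared error a fraction $\nu$ of the residual energy. The last iteration is negligible when $H\ge(1+\delta)\ln m$, and adds $m^{1+o(1)}e^{-H}\|w\|^2$ when $H\le(1-\delta)\ln m$. Thus larger batches reduce the cost of fitting the noise until a critical size is reached, and beyond that size the error grows like a power of $m$.

Section 2 contains some observations and the main results. Section 3 proves Theorem 2.2, and Section 4 concludes. The other proofs are in the appendices.

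**Notation:** We write $T=\operatorname{supp}(x)$ and $x_{\min}=\min_{i\in T}|x_i|$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ denotes the pseudo-inverse. $P_S$ is the projector onto the span of $A_S$, $P_S^\perp=I-P_S$, and $P_k=P_{T^k}$. We put $j_k=J-k$, $d_k=Mj_k$, $\tau_k=\|r^k\|^2$ and $u_k=r^k/\|r^k\|$. Standard Gaussian measure is denoted by $\gamma$. Limits are taken as $m\to\infty$, and "whp" means with probability tending to one. The positive constants $c,C$ depend only on the constants in the hypotheses and may change from line to line.

## 2 Sparse Recovery With Zero Tolerance

### 2.1 Observations

We make the following assumptions throughout.

**(A1)** $A=G/\sqrt m$, where $G$ has independent standard Gaussian columns $g_i$. The vectors $x$ and $w\ne0$ are deterministic and may depend on $m$. The number $J$ is an integer, $\epsilon=0$, and ties are broken by index.

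**(A2)** $n\ge m^{1+\eta}$ for a fixed $\eta>0$, and $\ln\ln n=o(\min\{J,\ln m\})$.

**(A3)** There is a deterministic $k_0=O(J/\Lambda)$ such that $T\subseteq T^{k_0}$ whp.

By (A2), $J\to\infty$, $\ln m\le\ln n\le C\Lambda$ and $\Lambda=m^{o(1)}$. Assumption (A3) says that the support is found within the range of an RIP analysis. It holds with $k_0=0$ when $x=0$, and Proposition 2.5 verifies it for other signals. Almost surely any $m$ columns are independent and no $m-1$ of them span $y$, so the run has exactly $J$ iterations.

By [3, Proposition 1], iteration $k+1$ selects the unselected columns with the largest *scores*

$$s_k(g)=\frac{\sqrt{d_k}\,|\langle g,u_k\rangle|}{\|P_k^\perp g\|}\quad\text{(MOLS)},\qquad s_k(g)=|\langle g,u_k\rangle|\quad\text{(gOMP)}.$$

Let $t_k$ be the smallest score in $S^{k+1}$, and put

$$\mathcal C_k=\{g:s_l(g)\le t_l\text{ for all }l<k\},\qquad q_k=\gamma(\mathcal C_k).$$

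Let $\mathcal F_k$ be the $\sigma$-field generated by $S^1,\dots,S^k$ and the columns in $T\cup T^k$. We call the other columns *free* at time $k$.

**Lemma 2.1** For $k<J$, given $\mathcal F_k$, the free columns are independent with law $\gamma(\cdot\mid\mathcal C_k)$. Moreover, $\mathbb E(q_k-q_{k+1})\le2M/n$ for large $m$.

**Proof** Fix the sets $S^1,\dots,S^k$. Up to a null set, they are selected exactly when an event determined by the revealed columns occurs and every other column lies in $\mathcal C_k$. This proves the first assertion.

There are $N\ge n/2$ free columns, and $t_k$ is at least the $M$-th largest of their scores. The quantity $1-q_{k+1}/q_k$ is the probability that an extra sample from $\gamma(\cdot\mid\mathcal C_k)$ has score above $t_k$. By exchangeability, its mean is at most $M/(N+1)$. □

### 2.2 Main Results

All statements hold for both MOLS and gOMP. The number $\delta>0$ is fixed.

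**Theorem 2.2** Assume (A1)–(A3).

(i) The penultimate iterate satisfies

$$\|x^{J-1}-x\|^2=(1+o_P(1))\big(\|x^{k_0}-x\|^2+\nu\|r^{k_0}\|^2\big),\tag{2.1}$$

and the right side is at most $C\|w\|^2$ whp.

(ii) If $H\ge(1+\delta)\ln m$, then (2.1) also holds for $x^J$.

(iii) If $H\le(1-\delta)\ln m$, then

$$\|x^J-x\|^2=m^{1+o_P(1)}e^{-H}\|w\|^2.\tag{2.2}$$

**Proof** See Section 3. □

Now let $n=m^{1+\beta+o(1)}$ with $\beta>0$ fixed. Define

$$\varphi(\alpha)=\int_0^\alpha\ln\Big(1+\frac{2\beta}t\Big)dt=(\alpha+2\beta)\ln(\alpha+2\beta)-\alpha\ln\alpha-2\beta\ln(2\beta).$$

Let $\alpha_*$ be the unique solution of $\varphi(\alpha_*)=1$, and put $M_*=m/(\alpha_*\ln m)$.

**Corollary 2.3** (i) If $M\le(1-\delta)M_*$ and $K=O(m/\ln m)$, then the output with $\epsilon=0$ satisfies (1.2) whp.

(ii) Let $J=(\alpha+o(1))\ln m$ with $\alpha>0$. Suppose that $x=0$, or that $x$ is as in Proposition 2.5(a) with $\|w\|=o(\|x\|)$. Then

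$$\frac{\|x^J-x\|^2}{\|w\|^2}=\begin{cases}\dfrac{\alpha}{\alpha+2\beta}+o_P(1),&\alpha>\alpha_*,\\[2mm] m^{1-\varphi(\alpha)+o_P(1)},&\alpha<\alpha_*.\end{cases}$$

For $n=m^2$ we have $\alpha_*\approx0.356$. As $M$ rises to $M_*\approx2.81\,m/\ln m$, the limiting ratio falls to about $0.151$, after which it diverges.

Pruning to $K$ entries does not move the threshold.

**Theorem 2.4** Let $n=m^{1+\beta+o(1)}$, $K=M$ and $J=(\alpha+o(1))\ln m$ with $0<\alpha<\alpha_*$. Let $x$ have $K_0=\lfloor m/\Lambda^2\rfloor$ nonzero entries of equal modulus, and let $\|x\|^2=m^\rho\|w\|^2$ with $0<\rho<1-\varphi(\alpha)$. Then the outputs computed from $x^1$ and from $x^{J-1}$ satisfy (1.2) whp, but the actual output satisfies

$$\|\hat x-x\|^2\ge m^{\rho-o_P(1)}\|w\|^2.$$

**Proposition 2.5** Assume (A1) and (A2).

(a) If $|T|\le M=O(m/\Lambda)$ and $x_{\min}\ge C(\|x\|+\|w\|)\sqrt{\Lambda/m}$, then (A3) holds with $k_0=1$. If also $\|w\|=o(\|x\|)$, then $\|x^1-x\|=o_P(\|w\|)$ and $\|r^1\|=(1+o_P(1))\|w\|$.

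(b) If $x_{\min}\ge4\|w\|$ and $(K+M)\ln(2\|x\|/x_{\min})\le cm/\Lambda$, then (A3) holds.

The last three statements are proved in Appendix A.

**Remark 2.6** (Comparison with [7–9]) The analyses in [7, 8] end where the RIP ends, and Theorem 2.2 describes the rest of the run. We do not use the iteration count $\lceil6K/M\rceil$ stated in [8]; Xu [10] reports rapidly decaying signals on which gOMP takes $K$ iterations for every $M\le K$. Kallummil and Kalyani [9] handle an unknown noise level by choosing an earlier iterate from the data. Corollary 2.3 shows that below $M_*$ the bound (1.2) needs no such choice.

**Remark 2.7** (Comparison with [11–14]) Equality-constrained $\ell_1$ minimization is stable without knowledge of the noise level [11]. For sufficiently sparse signals and Gaussian noise, its squared error is asymptotic to $2\|w\|^2/\Lambda$ [12]; see also [13]. Muthukumar et al. [14] proved a lower bound of this order for a class of sparse interpolators of pure noise. For $x=0$, Theorem 2.2(ii) gives the exact asymptotic value $\nu\|w\|^2$ for MOLS and gOMP. This can be $o(\|w\|^2)$, for example when $\ln n\sim\ln^2m$ and $J\sim\ln m$.

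**Remark 2.8** (Comparison with [15–18]) The error peak and the heavy tails of nearly square least squares problems are well known [15, 16]. Here the final system is square for every $M$, and the theorem determines when greedy selection suppresses the peak. We know of no earlier result on this transition. Conditioning on the past of a greedy algorithm is a standard device [17, 18]. The main additional ingredient is Lemma D.1, which controls the conditioning throughout the run.

## 3 Proof of Theorem 2.2

Put $\tau=\tau_{k_0}$ and

$$D=\Lambda^3,\qquad \zeta=\Big(\frac1J+\frac1\Lambda\Big)\ln\Lambda,\qquad\theta=\zeta^{1/8},\qquad L_k=\sum_{j=j_k}^{j_{k_0}-1}\ln\Big(1+\frac\Lambda j\Big).$$

Then $\Lambda^{-1/8}\le\theta\to0$. The terms in (1.3) decrease and $k_0+1=o(J)$, so $L_{J-1}=(1-o(1))H$. The estimates below hold whp for all relevant $k$ at once, with uniform $o(\cdot)$ terms.

When $T\subseteq T^{k_0}$, we have $x^{k_0}-x=A_{T^{k_0}}^\dagger w$ and $r^{k_0}=P_{k_0}^\perp w$. Lemma B.1(a) therefore gives

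$$\|x^{k_0}-x\|\le C\|w\|,\qquad c\|w\|^2\le\tau\le\|w\|^2.\tag{3.1}$$

**The residual.** Let $k_0\le k\le J-2$ and $d_k\ge D$. Lemmas B.1(d) and C.1(a) give

$$\tau_{k+1}=\frac{\tau_k}{1+Q_k},\qquad Q_k\ge(1-o(1))\frac{\Lambda}{j_k-1},\tag{3.2}$$

with asymptotic equality if $M=m^{1-o(1)}$. Hence, for $k_0\le k\le J-1$ with $d_k\ge D$,

$$\tau_k\le\tau e^{-(1-o(1))L_k},\qquad\text{and}\qquad\tau_k=\tau e^{-(1+o(1))L_k}\ \text{ if }M=m^{1-o(1)}.\tag{3.3}$$

**Stages.** Starting at $k_0$, we group the iterations into deterministic stages. At time $k$ write $j=j_k$ and $d=d_k$. If $j\ge2$ and $d\ge2D$, the next stage has $\ell=\max\{1,\lfloor\theta j/\Lambda\rfloor\}$ iterations and ends at $k^+=k+\ell$. Otherwise we stop, and call this time $k_*$.

A stage selects a set $U$ of $b=\ell M$ columns, and

$$\frac{\theta d}{2\Lambda}\le b\le\frac d2,\qquad L_{k^+}-L_k\ge\ln\Big(1+\frac{b\Lambda}d\Big)\ge\frac\theta3.\tag{3.4}$$

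So there are at most $\Lambda^3$ stages, and at most $3L_k/\theta$ of them precede time $k$. Since $j_{k_*}=o(J)$, we also have $L_{k_*}\to\infty$.

Put $X_k=G_{T^k}^\dagger$, $B=P_k^\perp G_U$ and $v=B^\dagger r^k$. Block elimination gives

$$x^{k^+}-x^k=\begin{cases}\sqrt m\,v&\text{on }U,\\-\sqrt m\,X_kG_Uv&\text{on }T^k,\end{cases}\qquad X_{k^+}=\begin{pmatrix}X_k\\0\end{pmatrix}+\begin{pmatrix}-X_kG_U\\I\end{pmatrix}B^\dagger.\tag{3.5}$$

The two summands of $X_{k^+}$ have orthogonal row spaces.

**The new coefficients.** We claim that

$$\|B^\dagger\|^2\le\frac Cd,\qquad\|v\|^2\le\frac{C\nu\tau_k}d,\tag{3.6}$$

and that

$$m\|v\|^2=(1+o(1))\,\nu\,(\tau_k-\tau_{k^+})\qquad\text{when }d=(1-o(1))m.\tag{3.7}$$

Suppose first that $\theta j\ge\Lambda$. Then $\nu=1-o(1)$ and $b\Lambda\le\theta d$. Apply (G1) of Appendix B with $t=C\sqrt{b\Lambda}$, together with the union bound (B.1). All singular values of $B$ are then $(1+O(\sqrt\theta))\sqrt d$. Both claims follow from $\|Bv\|^2=\tau_k-\tau_{k^+}$.

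If $\theta j<\Lambda$, the stage is a single iteration. In the notation of Lemma C.1(a), $B^\top B\succeq W^\top W$ and

$$\|v\|^2=\frac{\tau_k-\tau_{k+1}}{\sigma^2(1+Q_k)}$$

for some $\sigma$ between the extreme singular values of $W$. With (3.2), this proves (3.6). If $d=(1-o(1))m$, then $j\sim J\to\infty$ and $M>\theta d/\Lambda=m^{1-o(1)}$. Thus $\sigma^2\sim m$ and $Q_k\sim\Lambda/J$, which proves (3.7).

**The old coefficients.** By Lemma D.1,

$$\|X_kG_U\|^2\le2\|X_k\|_F^2+Cb\ln\Lambda\,\|X_k\|^2,\qquad\|X_kG_U\|_F^2\le Cb\ln\Lambda\,\|X_k\|_F^2.\tag{3.8}$$

A plain union bound would give $\Lambda$ in place of $\ln\Lambda$. The improvement makes $X_k$ grow more slowly than the residual decays, as we now show.

Let $f_k=(1+\|X_k\|_F^2)/d_k$ and $\kappa=(b/d)\ln\Lambda$. From (3.5), (3.6), (3.8) and $d/d_{k^+}\le1+2\kappa$ we obtain

$$f_{k^+}\le(1+C\kappa)^2f_k,\qquad\|X_{k^+}\|^2\le(1+C\kappa)\|X_k\|^2+Cf_k.\tag{3.9}$$

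At $k_0$ both quantities are at most $C/m$, by Lemma B.1(a). Put $a=b\Lambda/d\le\Lambda$. The ratio $\ln(1+C\kappa)/\ln(1+a)$ is at most $C\ln\Lambda/\sqrt\Lambda$ if $a\le\sqrt\Lambda$, and at most $C\ln\ln\Lambda/\ln\Lambda$ otherwise. By (3.4), $\ln(1+C\kappa)=o(L_{k^+}-L_k)$. Iterating (3.9) now gives

$$m\|X_k\|^2\le C\theta^{-1}(1+L_k)e^{o(L_k)},\qquad m/d_k\le Ce^{o(L_k)}.\tag{3.10}$$

Each term of $L_k$ is at least $\Lambda/(J+\Lambda)$, and $k_0/J\le C/\Lambda$. Hence

$$Mk+b\ln\Lambda\le C\zeta(1+L_k)m.\tag{3.11}$$

Since $\|X_k\|_F^2\le Mk\|X_k\|^2$, it follows from (3.8) that

$$\|X_kG_U\|^2\le C\zeta\theta^{-1}(1+L_k)^2e^{o(L_k)}\le C\zeta\theta^{-1}e^{L_k/4}.\tag{3.12}$$

**Summing over the stages.** By (3.3), (3.6) and (3.10), $m\|v\|^2\le C\nu\tau e^{-3L_k/4}$. Thus (3.4) and (3.12) give

$$\sum_{\rm stages}\sqrt m\,\|X_kG_Uv\|\le C\sqrt{\nu\tau\zeta/\theta}\sum_{\rm stages}e^{-L_k/4}\le C\sqrt{\nu\tau\zeta/\theta^3}=o(\sqrt{\nu\tau}).$$

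The stages with $L_k\le1/\theta$ have $d=(1-o(1))m$ by (3.11). For them (3.7) telescopes, and their values of $m\|v\|^2$ sum to $(1+o(1))\nu\tau$ by (3.3). The other stages contribute at most $C\nu\tau\theta^{-1}e^{-3/(4\theta)}=o(\nu\tau)$. The sets $U$ are disjoint from one another and from $T^{k_0}$, which supports $x^{k_0}-x$. Therefore

$$\|x^{k_*}-x\|^2=(1+o(1))\big(\|x^{k_0}-x\|^2+\nu\tau\big).\tag{3.13}$$

**The end of the run.** If $M<2D$, Lemma E.1 shows that $x^{J-1}$ and $x^J$ are within $o(\sqrt{\nu\tau})$ of $x^{k_*}$. This proves (i) and (ii) in that case.

If $M\ge2D$, then $k_*=J-1$, so (3.13) proves (i). Lemma D.1 also covers the last iteration, so (3.5) and (3.12) hold with $k=J-1$ and $U=S^J$. Since $H\to\infty$,

$$m\|v\|^2\le\|x^J-x^{J-1}\|^2\le e^{o(H)}m\|v\|^2.\tag{3.14}$$

Lemma C.1(b) then gives

$$\|x^J-x^{J-1}\|^2=\frac m\Lambda\,\tau_{J-1}\,e^{o_P(H)}.\tag{3.15}$$

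Under the hypothesis of (ii), this is $o_P(\tau/\Lambda)=o_P(\nu\tau)$ by (3.3), which proves (ii).

Finally,

$$H\ge\sum_{j=1}^J\frac{\Lambda}{j+\Lambda}\ge\Lambda\ln\Big(1+\frac J{\Lambda+1}\Big).$$

The hypothesis of (iii) therefore forces $J=O(\Lambda)$ and $M=m^{1-o(1)}$. By the equality in (3.3) and by (3.1), the right side of (3.15) is $m^{1+o_P(1)}e^{-H}\|w\|^2$. This dominates (2.1), which proves (iii). □

## 4 Conclusion

For Gaussian matrices, the stability of MOLS and gOMP with zero tolerance is decided by comparing $\binom{J+\Lambda}{J}$ with $m$. On the unstable side the loss occurs in the last iteration, and omitting that iteration restores stability. Our results concern a fixed signal and noise vector and assume that $M$ divides $m$. They do not resolve the critical window $H\sim\ln m$.

## Appendix A

**Proof of Proposition 2.5** (a) Write $\langle A_i,y\rangle=x_i\|A_i\|^2+\langle A_i,y-x_iA_i\rangle$. The two vectors in the last term are independent. Hence whp that term is at most $C(\|x\|+\|w\|)\sqrt{\Lambda/m}$ in modulus, and $\|A_i\|=1+o(1)$, for all $i$. If the constant in the hypothesis is large enough, every support index outscores every other index. So $T\subseteq T^1$.

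Suppose that $\|w\|=o(\|x\|)$, and write $w/\|w\|=au_0+w'$ with $w'\perp u_0$. Then $a=o_P(1)$. Lemma B.1(c) gives $\sum_{i\in S^1\setminus T}\langle g_i,u_0\rangle^2\le C\Lambda M=O(m)$. The directions of the free columns within $u_0^\perp$ are uniform and independent of the selection, so $\sum_{i\in S^1\setminus T}\langle g_i,w'\rangle^2=O_P(M)$. Also $\|G_T^\top w\|^2=O_P(M)\|w\|^2$. Thus $\|A_{T^1}^\top w\|=o_P(\|w\|)$, and both conclusions follow from Lemma B.1(a).

(b) We use the following consequence of [8, Lemma D.5] for MOLS with unit columns, and of [7, eq. (23) in the arXiv version] for gOMP. If $\delta_{K+M(k+1)}\le1/2$, then

$$\tau_k-\tau_{k+1}\ge\frac{\tau_k-\|w\|^2}{4\lceil K/M\rceil}.$$

Normalizing the columns does not change the residuals of MOLS. By (G1) and a union bound, whp both $A$ and its normalized version have isometry constant at most $1/2$ at an order $cm/\Lambda$. After $k_0=\lceil C\lceil K/M\rceil\ln(2\|x\|/x_{\min})\rceil$ iterations we thus have $\|r^{k_0}\|\le\|w\|+x_{\min}/8$. Consequently

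$$\|x^{k_0}-x\|\le\sqrt2\,(2\|w\|+x_{\min}/8)<x_{\min},$$

which forces $T\subseteq T^{k_0}$. □

**Proof of Corollary 2.3** We use the pruning argument of [7, 8]. Let $\hat x$ be computed from $x^k$, and let $z$ be the best $K$-term approximation of $x^k$. Then $\|z-x\|\le2\|x^k-x\|$ and $\|A(\hat x-x)\|\le\|A(z-x)\|+2\|w\|$. For $K=O(m/\Lambda)$, Lemma B.1(a) gives

$$\|\hat x-x\|\le C(\|x^k-x\|+\|w\|).\tag{A.1}$$

The quantity $H$ increases with $J$, and $H=(\varphi(\alpha)+o(1))\ln m$ when $J\sim\alpha\ln m$. Both parts now follow from Theorem 2.2, (A.1) and Proposition 2.5(a). □

**Proof of Theorem 2.4** Proposition 2.5(a) gives $k_0=1$. The assertions about $x^1$ and $x^{J-1}$ follow from (A.1), (3.1) and Theorem 2.2(i).

Let $U=T^J\setminus T^1$, $z=(x^J)_U$ and $\sigma=\|z\|/\sqrt m$. Let $v$ be as in (3.14), so that $(x^J)_{S^J}=\sqrt m\,v$. Since $\sqrt m\|v\|\le\|z\|\le\|x^J-x\|$, relations (2.2) and (3.14) give

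$$\|z\|^2=m^{1+o_P(1)}\|v\|^2=m^{1-\varphi(\alpha)+o_P(1)}\|w\|^2.\tag{A.2}$$

Both $U$ and $z$ are measurable for the $\sigma$-field $\mathcal G_1$ of Appendix D, and

$$(x^J)_{T^1}=x_{T^1}+A_{T^1}^\dagger w-X_1P_1G_Uz.$$

First replace $P_1G_U$ by a standard Gaussian matrix on the range of $P_1$. Then $Y=(x^J)_T/\sigma$ is Gaussian. By (A.2), its mean has squared norm at most $K_0$. By Lemma B.1(a), its covariance has spectrum in $[c,C]$. Write $Y=Y_1+Y_2$ with independent Gaussian summands and $Y_2\sim N(0,cI)$. Except with probability $e^{-K_0}$, we have $\|Y_1\|^2\le CK_0$, so at least half of the coordinates of $Y_1$ are bounded by a constant.

Fix $0<a<\beta/2$ and put $t=m^{-a}$. Condition on $Y_1$ and apply Chernoff's bound to those coordinates. Except with probability $e^{-cK_0t}$,

$$\#\{i\in T:|x_i^J|\le t\sigma\}\ge cK_0t,\qquad\#\{i\in T:|x_i^J|\ge\sigma\}\ge cK_0.\tag{A.3}$$

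We transfer (A.3) to the true law. Let $p$ be typical at time $1$, in the sense of Appendix B. Then $\|p\|^2\sim m$ and $\langle p,u_0\rangle=\sqrt{\tau_1/\tau_0}\,\langle p,u_1\rangle=o(1)$. Given $P_1^\perp g=p$, the inequality $s_0(g)>t_0$ therefore requires $\langle P_1g,u_0\rangle^2\ge(1-o(1))\Lambda$, by Lemma B.1(d). Thus $\pi_1(p)\ge1-e^{-\Lambda/3}$. The product in (D.1) is at most $\exp(2me^{-\Lambda/3})=\exp(o(K_0t))$. So (A.3) holds whp for the actual run.

By (A.2) and Lemma C.1(b), whp any index $i\in S^J$ with $|x_i^J|\le t\sigma$ has $|e_i|\le m^{-a/2}/\sqrt M$, where $e$ is uniform on the unit sphere of $\mathbb R^M$. There are $O_P(Mm^{-a/2})=o_P(K_0)$ such indices. Hence at least $M-o_P(K_0)+cK_0>K$ entries of $x^J$ exceed $t\sigma$ in modulus. All indices in the first set of (A.3) are therefore pruned, and

$$\|\hat x-x\|^2\ge cK_0t\cdot\frac{\|x\|^2}{K_0}=cm^{\rho-a}\|w\|^2.$$

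Since $a$ is arbitrarily small, the theorem follows. □

## Appendix B

We use the following standard facts about a $d\times b$ standard Gaussian matrix $\Gamma$.

- **(G1)** If $b\le d$, all singular values are within $\sqrt b+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [19].
- **(G2)** If $b\le d/2$ and $d\ge8$, then $\mathbb P(\sigma_{\min}(\Gamma)\le t\sqrt d)\le(Ct)^{d/2}$ [20, Section 10].
- **(G3)** For fixed $X$, each of the bounds $\|X\Gamma\|\le\|X\|_F+(\sqrt b+t)\|X\|$ and $\|X\Gamma\|_F\le\sqrt b\|X\|_F+t\|X\|$ fails with probability at most $e^{-t^2/2}$ [20, Section 10].
- **(G4)** If $b\le d$ and $h\ne0$ is fixed, then $\|h\|^2/h^\top(\Gamma^\top\Gamma)^{-1}h\sim\chi^2_{d-b+1}$ [21, Theorem 3.2.12].

When $q_k\ge1/2$, a free column has conditional density at most $2$ with respect to $\gamma$. Consider an $\mathcal F_k$-measurable property that $b$ independent Gaussian columns violate with probability at most $\xi$. The conditional probability that some $b$ free columns violate it is then at most

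$$(2en/b)^b\,\xi.\tag{B.1}$$

Call a vector $p$ in the range of $P_k^\perp$ *typical* if $|\langle p,u_k\rangle|\le C_0\sqrt\Lambda$ and $\big|\|p\|-\sqrt{d_k}\big|\le C_0\sqrt\Lambda$. We choose $C_0$ so that the atypical vectors have Gaussian measure at most $n^{-10}$.

**Lemma B.1** The following hold whp.

(a) For any fixed $C_1$, every submatrix of $[A,\ w/\|w\|]$ with at most $C_1m/\Lambda$ columns has its singular values in $[c,C]$.

(b) $q_J\ge1-\Lambda m/n$.

(c) For every $k<J$ and every column $g_i$ free at time $k$, the vector $P_k^\perp g_i$ is typical.

(d) If $d_k\ge D$, then $t_k^2\ge(1-o(1))\Lambda$. If also $k\ge k_0$, then $\langle g_i,u_k\rangle^2\ge(1-o(1))\Lambda$ for all $i\in S^{k+1}$. When $M=m^{1-o(1)}$, the average of these $M$ numbers is $(1+o(1))\Lambda$.

**Proof** (a) By rotation invariance, we may replace $w/\|w\|$ by an independent normalized Gaussian column. There are $e^{O(m)}$ submatrices, so (G1) and (G2) suffice.

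(b) Apply Lemma 2.1 and Markov's inequality.

(c) Apply (B.1) with $b=1$.

(d) For $g$ with typical projection, $s_k(g)=(1+O(1/\Lambda))|\langle g,u_k\rangle|$. Part (b) gives $\gamma(s_k>t_k)\le\Lambda e^{-\Lambda/2}$. The Gaussian tail estimate then yields $t_k^2\ge\Lambda-O(\ln\Lambda)$, and (c) gives the bound for the selected columns. For the average, use $\mathbb P(\chi_M^2\ge tM)\le(te^{1-t})^{M/2}$ in (B.1), with $t=2\ln(n/M)+4\ln\Lambda=(1+o(1))\Lambda$. The failure probability is at most $\Lambda^{-M}$ per iteration. □

## Appendix C

For $k_0\le k<J$ with $d=d_k\ge D$, write

$$B=P_k^\perp G_{S^{k+1}}=u_kh^\top+W,\qquad W^\top u_k=0,\qquad v=B^\dagger r^k.$$

**Lemma C.1** (a) Whp, for all such $k$ with $j=j_k\ge2$, the singular values of $W/\sqrt d$ are within $j^{-1/2}+o(1)$ of $1$, and

$$Q_k:=h^\top(W^\top W)^{-1}h=(1+o(1))\frac{\|h\|^2}{M(j-1)},\qquad\tau_{k+1}=\frac{\tau_k}{1+Q_k},\qquad v=\frac{\sqrt{\tau_k}\,(W^\top W)^{-1}h}{1+Q_k}.$$

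(b) If $k=J-1$, then $\Lambda\|v\|^2/\tau_{J-1}$ and its reciprocal are bounded in probability. Moreover, whp $|v_i|/\|v\|=(1+o(1))|e_i|$ for all $i$, where $e$ is uniform on the unit sphere of $\mathbb R^M$.

**Proof** Let $V$ be the orthogonal complement of $u_k$ in the range of $P_k^\perp$. The scores $s_0,\dots,s_k$ are invariant under orthogonal maps of $V$. By Lemma 2.1, given $\mathcal F_k$, the directions of the $V$-components of the free columns are independent and uniform. They are also independent of the lengths of these components, of the other components, and hence of $S^{k+1}$.

Give the selected directions new independent $\chi_{d-1}$ lengths. We obtain $W=Z\Delta$, where $Z$ is a $(d-1)\times M$ standard Gaussian matrix independent of $h$, and $\Delta$ is positive diagonal. By Lemma B.1(c) and concentration of the new lengths, $\|\Delta-I\|=O(1/\Lambda)$ for all $k$ whp.

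(a) Apply (G1) with $t=\sqrt{d/\Lambda}\ge\Lambda$. This gives the singular values, and shows that $Z$ has bounded condition number. Hence $Q_k=(1+o(1))h^\top(Z^\top Z)^{-1}h$. By (G4), the last quadratic form has the form $\|h\|^2/\chi^2_{d-M}$. The denominator is $(1+O(\Lambda^{-1/2}))M(j-1)$ except with probability $2e^{-c\Lambda^2}=o(1/m)$. The other two formulas follow from $B^\top B=hh^\top+W^\top W$, $B^\top r^k=\sqrt{\tau_k}\,h$ and the Sherman–Morrison identity.

(b) Here $Bv=r^k$, so $Wv=0$ and $\langle h,v\rangle=\sqrt{\tau_k}$. Let $e$ be a unit vector spanning $\ker Z$, with a random overall sign. It is uniform on the sphere. With $e'=\Delta^{-1}e$ we have

$$v=\sqrt{\tau_k}\,\frac{e'}{\langle h,e'\rangle},$$

which gives the second assertion.

Changing the signs of columns of $Z$ preserves the law of $(h,\Delta,Z)$. Thus, given $h$, $\Delta$ and $(|e_i|)_i$, the signs of the $e_i$ are independent and uniform. Lemma B.1 gives $c\Lambda\le h_i^2\le C\Lambda$, and $\max_i|e_i|\to0$ in probability. By the Berry–Esseen theorem, $\langle h,e'\rangle/(\sum_ih_i^2e_i'^2)^{1/2}$ converges in law to $N(0,1)$. This gives the first assertion. □

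## Appendix D

Let $k\ge k_0$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and the projections $p_i=P_k^\perp g_i$ of all free columns. It determines all later selections and all later coefficients outside $T^k$. Put

$$\pi_k(p)=\gamma(\mathcal C_k\mid P_k^\perp g=p).$$

Given $\mathcal G_k$, the vectors $P_kg_i$ of the free columns are independent, and each is a standard Gaussian vector conditioned on an event of probability $\pi_k(p_i)$. So for a $\mathcal G_k$-measurable set $U$ of free indices and a $\mathcal G_k$-measurable set $\mathcal B$ of matrices,

$$\mathbb P(P_kG_U\in\mathcal B\mid\mathcal G_k)\le\gamma(\mathcal B)\prod_{i\in U}\pi_k(p_i)^{-1}.\tag{D.1}$$

**Lemma D.1** Whp, (3.8) holds in every stage. If $M\ge2D$, it also holds for $k=J-1$, $U=S^J$ and $b=M$.

**Proof** It suffices to show that whp the product in (D.1) is at most $\Lambda^{10b}$ in all these cases. Indeed, (G3) with $t=5\sqrt{b\ln\Lambda}$ then gives (3.8), with conditional failure probability at most $2\Lambda^{-2b}$. Since $b\ge\Lambda$, these probabilities sum to $o(1)$.

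We first show that the distant past has little effect on $\pi_k$. Define $l$ by $j_l=\lceil\Lambda^3j_k\rceil$ if this gives $l\ge k_0$, and put $l=0$ otherwise. In both cases $M(k-l)\le3\Lambda^3d_k$. We claim that, on an $\mathcal F_k$-measurable event $\mathcal E_k$,

$$\gamma(\mathcal C_l\mid P_k^\perp g=p)\ge3/4\qquad\text{for every typical }p.\tag{D.2}$$

Let $\mathcal E_k$ require that $q_k\ge1-\Lambda m/n$ and, if $l>0$, that $a^2:=\tau_k/\tau_l\le\Lambda^{-3}$. By (3.2), $\tau_k/\tau_l\le j_k/j_l$. Together with Lemma B.1(b), this shows that whp all the events $\mathcal E_k$ occur.

The claim is trivial for $l=0$. Otherwise, membership of $g$ in $\mathcal C_l$ depends only on $P_lg$ and the pair $(\langle g,u_l\rangle,\|P_l^\perp g\|^2)$. Given $P_k^\perp g=p$, the vector $P_lg$ is standard Gaussian and independent of this pair. The pair has the law of

$$\Big(\sqrt{1-a^2}\,\xi+a\langle p,u_k\rangle,\ \ \xi^2+\chi^2_{d_l-d_k-1}+\|p\|^2\Big),$$

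where $\xi\sim N(0,1)$ is independent of the chi-square variable.

Replace $p$ by another typical vector. The first coordinate is translated by $O(1/\Lambda)$. Given the first coordinate, the second is translated by an amount of mean modulus $O(\Lambda\sqrt{d_k})=o(\sqrt{d_l})$. The chi-square density is unimodal with maximum $O(d_l^{-1/2})$. Hence the two laws are at total variation distance $o(1)$. Averaging over the replacement vector gives $\gamma(\mathcal C_l\mid P_k^\perp g=p)\ge q_l-o(1)$, which proves (D.2).

By (D.2), a typical $p$ with $\pi_k(p)\le1/2$ has $\gamma(\mathcal C_l\setminus\mathcal C_k\mid P_k^\perp g=p)\ge1/4$. Therefore, on $\mathcal E_k$,

$$\gamma\{p:\pi_k(p)\le1/2\}\le n^{-10}+4(q_l-q_k).$$

Given $\mathcal F_k$, each $p_i$ has density $\pi_k/q_k\le2\pi_k$ with respect to Gaussian measure. Let $R$ be the sum of $\pi_k(p_i)^{-1}$ over the free $i$ with $\pi_k(p_i)\le1/2$. By Lemma 2.1 and $b\ge\theta d_k/(2\Lambda)$,

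$$\mathbb E[R\,\mathbf 1_{\mathcal E_k}]\le2n\big(n^{-10}+4\,\mathbb E(q_l-q_k)\big)\le1+16M(k-l)\le\Lambda^5b.$$

There are at most $\Lambda^3+1$ cases, so by Markov's inequality $R\le\Lambda^9b$ in all of them whp. The arithmetic–geometric mean inequality gives

$$\prod_{i\in U}\pi_k(p_i)^{-1}\le(2+R/b)^b\le\Lambda^{10b}.\qquad\square$$

## Appendix E

**Lemma E.1** If $M<2D$, then whp $\|x^k-x^{k_*}\|^2=o(\nu\tau)$ for all $k_*\le k\le J$.

**Proof** Here $J=m^{1-o(1)}$, $\nu\to1$ and $D\le d_{k_*}<2D$. Thus

$$L_{k_*}\ge\Lambda\ln\frac{j_{k_0}+\Lambda}{j_{k_*}+\Lambda}=(1-o(1))\Lambda\ln m.$$

Divide the remaining iterations into $O(\ln\Lambda)$ groups: while $j\ge2$ iterations remain, take $\lfloor j/2\rfloor$ of them, and treat the last iteration alone. Define $B$, $b$ and $d$ for a group as for a stage. We show that whp, in every group, each column of $B$ is at distance at least $n^{-3}$ from the span of the others.

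If $b\le d/2$, the corresponding distance for Gaussian columns has the law $\chi_{d-b+1}$. It is below $n^{-3}$ with probability at most $n^{-3(b+1)}$, so (B.1) applies.

For the last iteration and a free index $i$, let $V_i$ be the span of the projections of the $M-1$ best-scoring free columns other than $g_i$. Given $\mathcal F_{J-1}$, this is a proper subspace of the range of $P_{J-1}^\perp$ and is independent of $g_i$. When $q_{J-1}\ge1/2$, the projection of $g_i$ is within $n^{-3}$ of $V_i$ with probability at most $2n^{-3}$. We sum over $i$. If $i\in S^J$, then $V_i$ is the span of the other columns of $B$, as required.

Now $\|B^\dagger\|_F^2$ is the sum of the inverse squares of these distances, so $\|B^\dagger\|\le n^4$. Also $\|G\|\le n$ whp. By (3.5), each group multiplies $1+\|X_k\|$ by at most $n^C$. Using (3.10) and $\ln\Lambda=o(\ln m)$, we obtain

$$\|X_k\|^2\le\|X_J\|^2\le\exp\big(C\Lambda\ln\Lambda+o(L_{k_*})\big)=e^{o(L_{k_*})}.$$

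Finally, $x^k-x^{k_*}=\sqrt m\,X_kr^{k_*}$. By (3.3), its squared norm is at most $m\tau e^{-(1-o(1))L_{k_*}}=o(\nu\tau)$. □
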